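# The Soap Bubble Algorithm Is Polynomial for Analytic Kernels and Can Be Exponentially Slow for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shape constraint can be imposed on a kernel model at all points of a compact set by covering the set with balls and adding one second-order cone constraint per ball. The soap bubble algorithm of Aubin-Frankowski and Szabó builds the covering adaptively, by subdividing every ball whose constraint is saturated. It is known to converge, and we ask how fast. The answer depends on the regularity of the kernel. For analytic kernels, under mild non-degeneracy conditions, the size of the covering is polynomial in that of the best covering of the same accuracy. On an interval it is optimal up to a logarithm. For every Matérn kernel of smoothness $\nu>1$ and every dimension $d$, there is an open set of ridge regression problems on which accuracy $\epsilon$ takes $\exp(c\epsilon^{-1/2})$ balls, although a uniform grid needs only $O(\epsilon^{-d})$. An exponential slowdown also occurs in the original catenary benchmark once its pole is moved from $0.5$ to $0.4$. Bursting only the largest saturated balls removes the slowdown.

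**Keywords:** reproducing kernel Hilbert space, shape-constrained optimization, adaptive covering, convergence rate, obstacle problem

## 1 Introduction

Lower bounds, monotonicity and convexity are common forms of prior knowledge in learning and control. When safety is at stake they must hold at *all* points of a set $\mathcal K$, which gives infinitely many constraints. For models in a reproducing kernel Hilbert space (RKHS), Aubin-Frankowski and Szabó (2020, 2022) tighten them into finitely many second-order cone (SOC) constraints, one for each ball of a covering of $\mathcal K$. For a smooth kernel, a uniform covering by $M$ balls increases the optimal value by $O(M^{-1/d})$. Kernel sums of squares can converge faster (Muzellec et al., 2022), but they do not guarantee feasibility at finite $M$.

To save balls, Aubin-Frankowski and Szabó (2022, Section 5) introduced the *soap bubble algorithm*. It solves the tightened problem, replaces each ball whose constraint is saturated by smaller ones, and repeats. They proved convergence without a rate, and observed a clear gain over uniform coverings on a catenary problem.

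Subdividing where constraints are active is also used in semi-infinite and copositive programming (Floudas and Stein, 2007; Bundfuss and Dür, 2009). Rates are known for exchange methods, which rely on a global search for a violated constraint (Seidel and Küfer, 2019; Oustry and Cerulli, 2023). For a *fixed* Lipschitz function, the number of balls needed to certify a bound is governed by an integral of the inverse slack (Hansen et al., 1991; Bachoc et al., 2021; see also Zhao, 2026). These balls cluster around the minimizers (Du and Kearfott, 1994). In the soap bubble algorithm the function changes with the covering, and any number of balls may burst at once. To our knowledge, no rate and no lower bound has been established for it.

Our **contributions** are as follows (see also Table 1).

1. We show that the number of *iterations* needed for a given accuracy is at most a constant times the size of the best covering.
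2. For analytic kernels, we prove that the covering grows polynomially with the number of iterations. On an interval the algorithm is then within a logarithmic factor of the best covering.
3. For Matérn kernels, we prove that the covering can grow exponentially while the error decays polynomially. The main tool is a saturation lemma for discrete obstacle problems of high, possibly fractional, order, where no maximum principle is available.
4. We show that a small change of the bursting rule recovers the rate of uniform coverings on every problem, and the optimal rate under standard non-degeneracy conditions.

| Result | Setting | Balls used to reach error $\epsilon$ |
|---|---|---|
| Theorem 2 | analytic kernel, $d=1$ | $O(M^*\log(2M^*))$ |
| Theorem 2 | analytic kernel, $d\ge2$ | $O((M^*)^{2d-1})$ |
| Theorem 4, Proposition 5 | Matérn kernel, any $d$ | at least $\exp(c\epsilon^{-1/2})$ |
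| Proposition 6 | catenary | at least $\exp(c/\epsilon)$ |
| Theorem 7 | modified rule, contact set of dimension $q$ | $O(\epsilon^{-(d+q)/2})$, optimal |

*Table 1: Main results. Here $M^*=M^*(\epsilon)$ is the size of the best covering.*

**Structure of the paper.** Section 2 sets up the problem. Section 3 counts iterations and Section 4 counts balls. Section 5 studies the modified rule, and Section 6 concludes. All proofs are in Appendix A.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They depend on the problem, but not on the iteration or the accuracy. We write $B(x,r)$ for the open Euclidean ball, $B_r=B(0,r)$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The Sobolev space on $\mathbb R^d$ is $H^s$. Cubes are closed and axis-parallel.

## 2 Problem Formulation

As in the convergence theorem of Aubin-Frankowski and Szabó (2022), we consider one real-valued constraint. Let $K$ be a translation-invariant kernel on $\mathbb R^d$ with RKHS $\mathcal F_K$. Let $D$ be a differential operator with constant coefficients such that $Df(x)=\langle f,\Phi(x)\rangle_K$, where $\Phi(x)=DK(\cdot,x)$. For $z=(f,b)\in\mathcal F_K\times\mathbb R^B$, define the *slack* and the norm
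$$g_z(x)=D(f-f_0)(x)+\Gamma b-b_0,\qquad N(z)=\|f-f_0\|_K .$$
Given a cube $\mathcal K$, the **problem of interest** is
$$\bar v=\min\{\mathcal L(z):\ g_z\ge0\text{ on }\mathcal K\}.$$
We write $\bar z$ for its solution and $\bar g=g_{\bar z}$. The *contact set* is $S=\{x\in\mathcal K:\bar g(x)=0\}$.

**Tightening.** We use balls of the supremum norm. A *covering* is a finite family of cubes $Q$, with centres $x_Q\in\mathcal K$ and sides $h_Q>0$, whose union contains $\mathcal K$. Its tightening minimizes $\mathcal L$ subject to
$$g_z(x_Q)\ge\eta(h_Q)N(z)\quad\text{for all }Q,\qquad \eta(h):=\sup_{\|u\|_\infty\le h/2}\|\Phi(u)-\Phi(0)\|_K. \tag{1}$$
By the Cauchy–Schwarz inequality, (1) implies $g_z\ge0$ on $\mathcal K$. The *error* of a covering is the value of its tightening minus $\bar v$. We denote by $M^*(\epsilon)$ the least size of a covering with error at most $\epsilon$, over all choices of centres and sides.

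**Soap bubble algorithm.** Let $\mathcal Q_0$ be a partition of $\mathcal K$ into equal cubes of side $h_0\le1$. For $k=0,1,\dots$:

1. Compute the solution $z_k=(f_k,b_k)$ and the value $v_k$ of the tightening given by $\mathcal Q_k$.
2. Call $Q\in\mathcal Q_k$ *saturated* if (1) is an equality at $z_k$. Each saturated cube *bursts*, that is, it is replaced by its $2^d$ subcubes of half the side. This gives $\mathcal Q_{k+1}$.

We write $M_k=\#\mathcal Q_k$, $g_k=g_{z_k}$ and $h_j=2^{-j}h_0$. The cubes of $\mathcal Q_0$ and all their possible descendants are called *dyadic*.

**Assumptions.** The following hold throughout.

- **(A1)** For some $\alpha\in(0,1]$, we have $ch^\alpha\le\eta(h)\le Ch^\alpha$ for $h\le1$.
- **(A2)** The objective $\mathcal L$ takes values in $\mathbb R\cup\{\infty\}$ and is lower semi-continuous and strongly convex. Some $\hat z$ in its domain satisfies $\hat g:=\min_{\mathcal K}g_{\hat z}>\eta(h_0)N(\hat z)$.
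- **(A3)** We have $N(\bar z)>0$, and for some $\theta>0$ and all $x,y\in\mathcal K$,
$$|\bar g(x)-\bar g(y)|\le(1-2\theta)N(\bar z)\|\Phi(x)-\Phi(y)\|_K .$$

By (A2), $\bar z$ and all the $z_k$ exist, are unique, and lie in the bounded set $\{\mathcal L\le\mathcal L(\hat z)\}$. Let $R$ be an upper bound for $N$ on this set.

**Remarks:**

- Covering oracle: The scheme above is Algorithm 4 of Aubin-Frankowski and Szabó (2022), in exact arithmetic and with bisection as the covering oracle. For the Gaussian, Matérn and Laplacian kernels below, $\eta(h/2)/\eta(h)\to2^{-\alpha}\le2^{-1/2}$. On fine grids, bisection is thus admissible for their refinement rate $\gamma=0.8$.
- Assumption (A3): It only excludes (asymptotic) equality in the Cauchy–Schwarz inequality, and it is automatic when $\Gamma=0$ and $b_0>0$. Indeed, $\|\Phi\|_K$ is constant, so $\Phi(x)+\Phi(y)$ is orthogonal to $\Phi(x)-\Phi(y)$. The component of $\bar f-f_0$ along the first vector has norm at least $b_0/\|\Phi(0)\|_K$.

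**Example (ridge regression with a floor).** Let $K(x,y)=\kappa(x-y)$ with $\kappa>0$. Given samples $(x_\ell,y_\ell)_{\ell\le n}$ in $\mathbb R^d\times\mathbb R$ and $\lambda>0$, consider
$$\min_{f\in\mathcal F_K}\ \tfrac12\|f\|_K^2+\tfrac1{2\lambda}\sum_{\ell\le n}(y_\ell-f(x_\ell))^2\quad\text{subject to } f\ge1\text{ on }\mathcal K. \tag{2}$$
Here (A3) holds. So does (A2) for small $h_0$, with a large multiple of $\kappa$ as $\hat z$. By Slater's condition there is a multiplier $\bar\mu$, a finite non-negative measure on $S$, such that
$$\bar f=\kappa*\Big(\sum_\ell a_\ell\delta_{x_\ell}+\bar\mu\Big),\qquad a_\ell=\frac{y_\ell-\bar f(x_\ell)}\lambda .\tag{3}$$
Expanding the quadratic objective at $\bar f$ then gives
$$0\le\mathcal L(f)-\bar v-\int(f-1)\,d\bar\mu\le C\|f-\bar f\|_K^2. \tag{4}$$

## 3 Number of Iterations

We begin with a bound that holds whatever the regularity of the kernel.

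**Proposition 1 (Number of iterations).** Let $z$ satisfy $g_z>0$ on $\mathcal K$. Then
$$\#\{k:\ v_k>\mathcal L(z)\}\le C\int_{\mathcal K}\big(N(z)/g_z(x)\big)^{d/\alpha}\,dx,\tag{5}$$
with $C$ independent of $z$. Consequently, for small $\epsilon$, at most $CM^*(\epsilon)$ iterations have error larger than $\epsilon$. Moreover, $\min_{i\le k}v_i-\bar v\le Ck^{-\alpha/d}$ for $k\ge1$.

*Proof idea.* While the value is worse than $\mathcal L(z)$, some saturated constraint is violated by $z$. The corresponding cube bursts, and it can do so only once.

Since $M_k\le2^{dk}M_0$, this only guarantees an error of order $(\log M_k)^{-\alpha/d}$. Uniform grids give $M^{-\alpha/d}$. The efficiency of the algorithm therefore depends on how many cubes burst together.

## 4 Size of the Covering

### 4.1 Analytic Kernels

We call the kernel *analytic* if every $Df$ with $f\in\mathcal F_K$ extends holomorphically to a fixed complex neighbourhood of $\mathcal K$, where it is bounded by $C\|f\|_K$. The Gaussian kernel is an example. In this case $\alpha=1$. A *chord* is a non-empty intersection of $\mathcal K$ with an axis-parallel line.

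**Theorem 2 (Polynomial growth).** Let the kernel be analytic, and assume that $\bar g$ does not vanish identically on any chord. Then, for $k\ge1$,
$$M_k\le Ck^{2d-1}\quad(d\ge2),\qquad M_k\le Ck^2\quad(d=1).$$
If $d=1$ and $\bar g,\bar g'$ have no common zero at an endpoint of $\mathcal K$, then $M_k\le Ck\log(2k)$. In that case, for small $\epsilon$, the algorithm reaches error $\epsilon$ with at most $CM^*(\epsilon)\log(2M^*(\epsilon))$ intervals.

*Proof idea.* Saturated cubes of equal side have their centres on a level set of $g_k$, which meets each chord a bounded number of times. Away from the corners, a cube of side $h$ can be saturated only after about $h^{-1/2}$ cubes in a row have burst.

For problem (2) with a Gaussian kernel, the condition on chords always holds. An analytic function that tends to zero at infinity cannot equal $1$ on a segment.

**Corollary 3 (Gaussian regression on an interval).** Consider (2) with a Gaussian kernel and $d=1$, under the endpoint condition of Theorem 2. Error $\epsilon$ is reached with $O(\epsilon^{-3/4}\log(1/\epsilon))$ intervals. If $\bar f''>0$ at all interior contact points, $O(\epsilon^{-1/2}\log(1/\epsilon))$ intervals suffice.

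### 4.2 Matérn Kernels

Let $\nu>1$ and $s=\nu+d/2$. The Matérn kernel is defined by $\hat\kappa(\xi)=\langle\xi\rangle^{-2s}$. Since $\mathcal K$ is an arbitrary cube, fixing the length scale loses no generality. We have $\mathcal F_K=H^s$, and $\mathcal A\kappa=\delta_0$ for $\mathcal A=(1-\Delta)^s$. Moreover $\kappa$ is positive and of class $C^2$, and $\alpha=1$. A function of this space can be constant on an open set, and this changes the behaviour of the algorithm.

**Theorem 4 (Exponential slowdown).** Consider (2) with a Matérn kernel, $\nu>1$ and $d\ge1$. Assume that the solution has

1. a *plateau*: an open set $U\subset\mathcal K$ without sample points, with $\bar f=1$ on $U$ and $\bar\mu(U)>0$;
2. an *isolated contact*: an interior point $x_\star$ of $\mathcal K$ with $\bar\mu(\{x_\star\})>0$ and $\nabla^2\bar f(x_\star)\succ0$.

Then for every sufficiently small $h_0$ there is $c>0$ such that, for all $k$,
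$$M_k\ge c\,2^{dk}\qquad\text{and}\qquad v_k-\bar v\ge\frac{c}{(k+1)^2}.$$
Hence, for small $\epsilon$, error $\epsilon$ takes at least $\exp(c\epsilon^{-1/2})$ cubes. In contrast, $M^*(\epsilon)$ is of order $\epsilon^{-d}$, and uniform grids attain this order.

*Proof idea.* Near $x_\star$ the iterates are strictly convex, so at most two cubes of a row burst per iteration. This keeps the error large. Meanwhile, on a fixed part of the plateau, *every* cube bursts at *every* iteration. The reason is that a coarse cube of side $h$ can shield finer ones only within distance $Ch^{1/(2s+2)}$, and these distances are summable over dyadic $h$.

The two hypotheses do not require any tuning of the data.

**Proposition 5 (An open set of slow problems).** For every $\nu>1$, $d\ge1$, $\lambda>0$ and cube $\mathcal K$, there are sample points $x_1,\dots,x_n$ and a non-empty open set of responses $y\in\mathbb R^n$ for which the hypotheses of Theorem 4 hold.

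**Remarks:**

- No ties are involved: All the cubes that burst on this part of the plateau carry strictly positive multipliers. The expansion of $f_k$ is therefore not sparse, and bursting only the cubes with a positive multiplier would not help.
- Form of the rate: With Proposition 1, the best error up to iteration $k$ lies between $c(\log M_k)^{-2}$ and $C(\log M_k)^{-1/d}$.

Theorem 4 needs a fine initial grid. We next give an explicit example that does not. Aubin-Frankowski and Szabó (2022, Section 6.1) test their algorithm with $K(x,y)=e^{-5|x-y|}$ on $[0,1]$, starting from $30$ equal intervals, on the problem
$$\min\|f\|_K^2\quad\text{subject to}\quad f(0)=f(1)=0,\quad f(p)=1.5,\quad f\ge0.5\text{ on }[0.2,0.8].\tag{6}$$
We have squared the objective, which does not change the iterates. They place the pole at $p=0.5$, where the solution touches the floor only at $0.2$ and $0.8$.

**Proposition 6 (Catenary with a shifted pole).** For (6) with $p=0.4$ and $M_0=30$, we have $M_k\ge c\,2^k$ and $v_k-\bar v\ge c/(k+1)$ for all $k$. The error is thus at least $c/\log M_k$, while uniform grids give $O(M^{-1/2})$.

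## 5 Bursting the Largest Bubbles First

The waste in Theorem 4 comes from refining cubes that are already much finer than the current accuracy requires. The *largest-first rule* bursts only those saturated cubes whose side is maximal among the saturated ones. Giving priority to the largest cells is a familiar device, used for instance by Flinth et al. (2023) in total variation minimization.

**Theorem 7 (Largest-first rule).** The following hold for small $\epsilon$.

1. The largest-first rule reaches error $\epsilon$ with at most $C\epsilon^{-d/\alpha}$ cubes.
2. Let $\alpha=1$, $S\ne\emptyset$ and $\bar g\ge c\operatorname{dist}(\cdot,S)^2$. Assume that for some $q\in[0,d]$ and all small $t$, the $t$-neighbourhood of $S$ has volume at most $Ct^{d-q}$. Then $C\epsilon^{-(d+q)/2}$ cubes suffice.
3. Let $\alpha=1$ and let $\Phi$ be of class $C^2$. Let $\mu\ne0$ be a finite non-negative measure with compact support in the interior of $\mathcal K$, such that $\mu(B(x,t))\le Ct^q$ for all $x,t$. If $\mathcal L(z)-\bar v\ge\int g_z\,d\mu$ for all feasible $z$, then $M^*(\epsilon)\ge c\epsilon^{-(d+q)/2}$.

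**Remarks:**

- The measure in part 3 can be any suitable piece of a Lagrange multiplier, as in (4).
- Part 1 makes the rule optimal in order on the problems of Theorem 4.
- Part 3 with $q=0$ limits what adaptivity can achieve. As soon as the multiplier charges the interior of $\mathcal K$, no placement of the balls does better than halving the exponent $d$.

## 6 Conclusions

We gave convergence rates and lower bounds for the soap bubble algorithm. Its number of iterations is controlled by the best covering (Proposition 1). Its number of balls is polynomial for analytic kernels and nearly optimal on intervals (Theorem 2), but it is exponential on an open set of Matérn problems (Theorem 4 and Proposition 5). The largest-first rule avoids this (Theorem 7). Our analysis concerns bisection in exact arithmetic. We did not determine the exact power of $\log M$ in the slow regime, and we do not claim that the exponent $2d-1$ is sharp.

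## Appendix A. Proofs

Section A.1 contains three auxiliary lemmas, which are used in Section A.2.

### A.1 Auxiliary Lemmas

Let $\eta^{(k)}$ be the largest value of $\eta(h_Q)$ over the cubes saturated at iteration $k$, and zero if there is none.

**Lemma 8 (Saturated constraints).** Under either bursting rule:

(a) If $z$ satisfies (1) for all cubes saturated at iteration $k$, then $v_k\le\mathcal L(z)$.

(b) We have $c\|z_k-\bar z\|^2\le v_k-\bar v\le C\eta^{(k)}$, with constants independent of $h_0$.

(c) We have $\eta^{(k)}\to0$, and hence $z_k\to\bar z$.

*Proof.* (a) The constraints (1) are convex, continuous and finite in number. A small step from $z_k$ towards $z$ therefore preserves them all. If $\mathcal L(z)<v_k$, this step would decrease $\mathcal L$.

(b) The first inequality follows from strong convexity, since $z_k$ is feasible. For the second, put $t=\min(1,R\eta^{(k)}/\hat g)$ and $z=(1-t)\bar z+t\hat z$. If $t<1$, then $g_z\ge R\eta^{(k)}$ and $N(z)\le R$. If $t=1$, then $z=\hat z$. In both cases (a) applies and gives $v_k-\bar v\le t(\mathcal L(\hat z)-\bar v)$.

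(c) A largest saturated cube bursts at each iteration, and there are finitely many dyadic cubes of each side. ∎

Part (b) with $k=0$ shows that the uniform grid of side $h$ has error $O(h^\alpha)$.

**Lemma 9 (Cost of a covering).** Let $z$ solve the tightening given by a covering of size $M$ with small enough error. Then
$$g_z\ge\theta\,\eta(h_Q)N(z)\quad\text{on }Q\cap\mathcal K\tag{7}$$
for every cube $Q$ of the covering, and $\int_{\mathcal K}g_z^{-d/\alpha}\le CM$.

*Proof.* By strong convexity, $z$ is close to $\bar z$. Hence $N(z)\ge N(\bar z)/2$, and the inequality of (A3) holds for $z$ with the factor $1-\theta$. Together with (1), this gives (7). By (A1), each cube then contributes at most $C$ to the integral. ∎

The next lemma is the key to Theorem 4. Its proof adapts the local energy method for free boundaries (Bernis, 1984; Antontsev et al., 2002) to constraints on a grid and to a nonlocal operator.

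We use one standard fact about symbols of order $2s$ (Stein, 1993, Chapter VI, §4). Away from the origin, the convolution kernel of $\mathcal A$ is smooth, is bounded by $C|x|^{-d-2s}$, and decays rapidly with all its derivatives. In particular, if $f^\circ\in H^s$ equals $1$ on an open set, then $\mathcal Af^\circ=1+\mathcal A(f^\circ-1)$ is smooth there.

**Lemma 10 (Saturation on a plateau).** Let $s>1+d/2$ and $\beta=2s+2$. Let $f^\circ\in H^s$ equal $1$ on an open set $U$, and let $x^\circ\in U$ satisfy $m_0:=\mathcal Af^\circ(x^\circ)>0$. There are $r_0,\epsilon_0\in(0,1)$, with $B(x^\circ,2r_0)\subset U$, for which the following holds.

Let $x_0\in B(x^\circ,r_0)$, $0<h\le\epsilon_0$, $0\le t\le\epsilon_0$ and $G=x_0+h\mathbb Z^d$. Let $f$ satisfy $\|f-f^\circ\|_{H^s}\le\epsilon_0$, and let the restriction of $\mathcal Af$ to $U$ be a non-negative measure $\mu$. Assume that for $x\in U$:

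(i) $f(x)\ge1+t-\epsilon_0|x-x_0|^\beta$ if $x\in G$;

(ii) $f(x)\le1+t+\epsilon_0|x-x_0|^\beta$ if $x\in\operatorname{supp}\mu$;

(iii) $h\le\epsilon_0|x-x_0|^\beta$ if $x\in\operatorname{supp}\mu\setminus G$.

Then $\mu(\{x_0\})\ge m_0h^d/2$.

*Proof.* Translate so that $x_0=0$. Unless indicated, constants depend only on $s$, $d$ and $m_0$.

**Step 1: subtracting a periodic solution.** Define
$$\psi(x)=t+m_0\sum_{l\in\mathbb Z^d\setminus\{0\}}\langle2\pi l/h\rangle^{-2s}\big(e^{2\pi i\,l\cdot x/h}-1\big).$$
Then $\psi=t$ on $G$, and $|\psi-t|\le Ch^{2s}$ everywhere. By Poisson summation,
$$\mathcal A\psi=m_0h^d\sum_{x\in G}\delta_x-m_0+t',$$
where the constant $t'$ satisfies $|t'|\le t+Ch^{2s}$.

For a fixed $\phi\in C_c^\infty$ we also have $\|\phi\psi\|_{H^s}\le C_\phi(t+h^s)$. To see this, write $\widehat{\phi\psi}$ as a combination of the translates $\hat\phi(\cdot-2\pi l/h)$. Their absolute values have a uniformly bounded sum. The Cauchy–Schwarz inequality therefore bounds $\|\phi\psi\|_{H^s}^2$ by $C_\phi\big(t'^2+\sum_{l\ne0}\langle2\pi l/h\rangle^{-2s}\big)$.

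The bounded function $w=f-f^\circ-\psi$ satisfies, in $U$,
$$\mathcal Aw=\mu-m_0h^d\sum_{x\in G}\delta_x+T,\qquad T=m_0-\mathcal Af^\circ-t'.$$
By (i), $w\ge-\epsilon_0|x|^\beta$ on $G\cap U$. By (ii) and (iii), $w\le C\epsilon_0|x|^\beta$ on $\operatorname{supp}\mu$.

**Step 2: rescaling.** Fix $\zeta\in C_c^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$, and let $\chi=\zeta(4\,\cdot)$. Put
$$r_j=8^{-j}r_0,\qquad\tau_j=h/r_j,\qquad u_j(y)=\zeta(y)\,r_j^{-2s}w(r_jy).$$
We only use indices with $\tau_j\le1/2$. Define
$$\Sigma_j(u)=\tau_j^d\sum_{y\in\tau_j\mathbb Z^d}|u(y)|,\qquad X_j^2=\|u_j\|_{H^s}^2+\Sigma_j(u_j).$$
Let $\mathcal A_j=(r_j^2-\Delta)^s$ and $\mu_j(E)=r_j^{-d}\mu(r_jE)$. In $B_{1/2}$,
$$\mathcal A_ju_j=\mu_j-m_0\tau_j^d\sum_{y\in\tau_j\mathbb Z^d}\delta_y+T_j.\tag{8}$$
Here $T_j$ is $T(r_j\,\cdot)$ plus the contribution of the part of $w$ removed by the cutoff. By the kernel bound, that contribution is at most $C\int_{|x|\ge r_j}|w|\,|x|^{-d-2s}dx$ in absolute value. Sobolev embedding gives $|w|\le Cr_i^{2s}X_i$ on $B_{r_i}$. Splitting the integral into annuli, we obtain
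$$F_j:=\sup_{B_{1/2}}|T_j|\le F_*+C\sum_{i<j}X_i,\qquad F_*:=\sup_{B_{r_0}}|T|+Cr_0^{-2s}\|w\|_\infty.\tag{9}$$
Put $E_j=C\epsilon_0r_j^2$. By Step 1, within $B_{1/2}$ we have $u_j\ge-E_j$ on $\tau_j\mathbb Z^d$ and $u_j\le E_j$ on $\operatorname{supp}\mu_j$.

**Step 3: three inequalities.** For $u\in H^s$ supported in $B_2$ and any $\omega>0$,
$$\|u\|_{L^1}\le\Sigma_j(u)+C\tau_j\|u\|_{H^s},\tag{10}$$
$$\|u\|_{H^{s-1/2}}\le\omega\|u\|_{H^s}+C_\omega\|u\|_{L^1},\tag{11}$$
$$|\langle\mathcal A_ju,\chi^2u\rangle-\langle\mathcal A_j(\chi u),\chi u\rangle|\le C\|u\|_{H^{s-1/2}}^2.\tag{12}$$
Inequality (10) follows from the embedding $H^s\subset C^1$. For (11), separate high from low frequencies and use $|\hat u|\le\|u\|_{L^1}$. For (12), note that uniformly in $r\le1$,
$$|(r^2+|\xi|^2)^s-(r^2+|\xi'|^2)^s|\le C\langle\xi-\xi'\rangle^{s+1/2}\langle\xi\rangle^{s-1/2}\langle\xi'\rangle^{s-1/2}.$$
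Since $\hat\chi$ decays rapidly, Young's inequality shows that the commutator of $\mathcal A_j$ and $\chi$ maps $H^{s-1/2}$ to $H^{1/2-s}$ with bounded norm. This gives (12).

**Step 4: passing to the next scale.** Suppose that $X_j\le1$ and $F_j\le m_0/2$. Testing (8) with $\chi^2$ gives $\int\chi^2d\mu_j\le C$.

Next test (8) with $\chi^2u_j$, which is legitimate by density. The first term on the right is at most $CE_j$. The second is at most $-m_0\Sigma_j(\chi^2u_j)+CE_j$, because $u_j\ge|u_j|-2E_j$ on the grid. By (10), the third is at most $F_j\Sigma_j(\chi^2u_j)+CF_j\tau_jX_j$.

We combine these bounds with (12) and with $\|v\|_{H^s}^2\le C\langle\mathcal A_jv,v\rangle+C\|v\|_{L^2}^2$. This yields
$$\|\chi u_j\|_{H^s}^2+\Sigma_j(\chi^2u_j)\le C\big(\|u_j\|_{H^{s-1/2}}^2+F_j\tau_jX_j+E_j\big).$$
We have $u_{j+1}(y)=8^{2s}\zeta(y)u_j(y/8)$, and $\chi(y/8)=1$ on the support of $\zeta$. So the left-hand side is at least $cX_{j+1}^2$. By (10), (11) and $\Sigma_j(u_j)\le X_j^2$,
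$$\|u_j\|_{H^{s-1/2}}\le(\omega+C_\omega X_j+C_\omega\tau_j)X_j .$$
Fix $\omega$ small enough. Whenever $X_j$, $F_j$ and $\tau_j$ are below a fixed threshold, we conclude that
$$X_{j+1}\le\tfrac12X_j+C\big(\sqrt{\tau_j}\,F_j+\sqrt{\epsilon_0}\,r_j\big).\tag{13}$$

**Step 5: iteration.** We choose small parameters in the order $\tau_*,\delta,r_0,\epsilon_0$. Let $J$ be the first index with $\tau_J>\tau_*$. For small $\epsilon_0$ we have $J\ge1$, so $\tau_J\le8\tau_*\le1/2$.

Put $Y_j=\sum_{i\le j}X_i$. Suppose that $j<J$, $Y_j\le\delta$ and $F_*\le\delta$. By (9), $F_i\le C\delta$ for $i\le j$, so (13) applies at all these indices. Summing gives
$$Y_{j+1}\le X_0+\delta/2+C\sqrt{\tau_*}\,\delta+C\sqrt{\epsilon_0}.$$
Choose $\tau_*$ with $C\sqrt{\tau_*}\le1/4$. Given $\delta$, choose $r_0$ such that $|m_0-\mathcal Af^\circ|\le\delta/2$ on $B(x^\circ,2r_0)$. By Step 1, a small enough $\epsilon_0$ then ensures $F_*\le\delta$ and $X_0+C\sqrt{\epsilon_0}\le\delta/4$. By induction $Y_J\le\delta$, and so $F_J\le C\delta$.

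Finally, test (8) for $j=J$ with $\zeta(4\,\cdot/\tau_J)$. Its support contains no grid point other than $0$. By (iii), it contains no other point of $\operatorname{supp}\mu_J$ either. Therefore
$$|\mu_J(\{0\})-m_0\tau_J^d|\le C_{\tau_*}\delta .$$
We choose $\delta$ so that the right-hand side is at most $m_0\tau_*^d/2$. Then $\mu(\{0\})=r_J^d\mu_J(\{0\})\ge m_0h^d/2$. ∎

### A.2 Proofs of Our Results

A *row* is the set of dyadic cubes of a given side whose centres lie on a given chord. We also use the following consequence of Taylor's formula. If $g\ge0$ on the segment $[x-u,x+u]$ and $\|\nabla^2g\|\le H$ there, then
$$g(x+u)\le g(x+u)+g(x-u)\le2g(x)+H|u|^2.\tag{14}$$

#### A.2.1 Proof of Proposition 1

Let $\mathcal W$ be the set of dyadic cubes for which $z$ violates (1). By Lemma 8(a), a cube of $\mathcal W$ bursts at each iteration with $v_k>\mathcal L(z)$. So there are at most $\#\mathcal W$ such iterations.

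On $Q\in\mathcal W$ we have $g_z\le2\eta(h_Q)N(z)\le Ch_Q^\alpha N(z)$. Summing a geometric series for almost every $x$ gives
$$\#\mathcal W=\int_{\mathcal K}\sum_{Q\in\mathcal W,\ Q\ni x}h_Q^{-d}\,dx\le C\int_{\mathcal K}(N(z)/g_z)^{d/\alpha}.$$
This proves (5).

For the second claim, apply (5) and Lemma 9 to the solution given by a covering of size $M^*(\epsilon)$. For the third, apply (5) to $z=(1-t)\bar z+t\hat z$. It shows that at most $Ct^{-d/\alpha}$ iterations have error larger than $t(\mathcal L(\hat z)-\bar v)$. ∎

#### A.2.2 Proof of Theorem 2

**Few cubes of a row burst together.** We claim that there is $n_0$ such that at most $n_0$ cubes of any row are saturated at any iteration.

Suppose not. Then there are iterations $k_i\to\infty$, chords, and numbers $0\le t_i\le R\eta^{(k_i)}$ such that $g_{k_i}-t_i$ has at least $i$ zeros on the $i$-th chord. Along a subsequence, the chords are parallel and converge. By Lemma 8(c) and analyticity, the restrictions of $g_{k_i}-t_i$ converge uniformly on a complex neighbourhood of the parameter interval. The limit is the restriction of $\bar g$ to a chord, so it is not identically zero. This contradicts Hurwitz's theorem.

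Hence at most $n_0k$ cubes of any row burst before iteration $k$.

**Very small cubes lie near corners.** Let $Q$, of side $h$, be saturated at an iteration $i<k$. By discarding a number of cubes independent of $k$, we may assume that $i$ is large and $h$ is small. In particular, (7) holds for $z_i$.

Let $e$ be a coordinate vector, and let $t\le\sqrt h$ satisfy $x_Q\pm te\in\mathcal K$. Cauchy's estimates give $\|\nabla^2g_i\|\le CN(z_i)$. By (14), $g_i\le ChN(z_i)$ on the segment $[x_Q-te,x_Q+te]$. By (7), every cube of $\mathcal Q_i$ meeting this segment has side at most $\Lambda h$, where $\Lambda$ is a fixed power of two.

So all dyadic cubes of side $2\Lambda h$ that meet the segment have already burst. At least $t/(\Lambda h)$ of them lie in one row, whence $t\le\Lambda n_0kh$. If $h<(\Lambda n_0k)^{-2}$, this bound is smaller than $\sqrt h$. In that case $x_Q$ is within $\Lambda n_0kh$ of the boundary in every coordinate direction, that is, of a corner in the supremum norm.

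**Counting.** For each side $h$ there are $O(h^{1-d})$ rows in the first coordinate direction. The sides $h\ge(\Lambda n_0k)^{-2}$ thus account for at most $Ck\sum_hh^{1-d}$ bursts. This is $O(k^{2d-1})$ if $d\ge2$, and $O(k\log(2k))$ if $d=1$.

At most $k$ smaller sides occur before iteration $k$, and each accounts for $O(k^d)$ bursts near the corners. Since $d+1\le2d-1$ for $d\ge2$, the first two bounds follow.

Now let $d=1$ and assume the endpoint condition. As $g_i\ge0$ and $g_i\to\bar g$ in $C^1$, we have $g_i(x)\ge c\operatorname{dist}(x,\partial\mathcal K)$ near the endpoints for large $i$. A saturated interval of side $h$ in that region is then within $Ch$ of an endpoint. Each small side now accounts for $O(1)$ bursts, so $M_k\le Ck\log(2k)$. The last claim follows from Proposition 1. ∎

#### A.2.3 Proof of Corollary 3

The set $S$ is finite by analyticity. If it is empty, (5) with $z=\bar z$ shows that the error vanishes after finitely many iterations.

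Otherwise, let $\varphi(x)=\kappa(x)\prod_{a\in S}(x-a)^2$. It is a combination of derivatives of $\kappa$, so it belongs to $\mathcal F_K$. Put $f=\bar f+\sqrt\epsilon\,\varphi+\epsilon\kappa$. Since $\varphi=0$ on $S$, (4) gives $\mathcal L(f)\le\bar v+C\epsilon$. Moreover,
$$f-1\ge\bar g+c\big(\epsilon+\sqrt\epsilon\operatorname{dist}(\cdot,S)^2\big)\quad\text{on }\mathcal K.$$
The integral in (5) is therefore $O(\epsilon^{-3/4})$. Under the additional assumption we have $\bar g\ge c\operatorname{dist}(\cdot,S)^2$, and the integral is $O(\epsilon^{-1/2})$. Rescale $\epsilon$ and apply Theorem 2. ∎

#### A.2.4 Proof of Theorem 4

All constants in this proof are independent of $h_0$.

**Form of the iterates.** By Lemma 8(b), $\sup_k\|f_k-\bar f\|_K\le C\sqrt{h_0}$. Each tightening is strictly feasible, so it has multipliers $\mu_Q\ge0$, which vanish on the non-saturated cubes. They satisfy
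$$\Big(1+\sum_Q\frac{\mu_Q\eta(h_Q)}{\|f_k\|_K}\Big)f_k=\kappa*\Big(\sum_\ell\frac{y_\ell-f_k(x_\ell)}\lambda\delta_{x_\ell}+\sum_Q\mu_Q\delta_{x_Q}\Big).\tag{15}$$
Thus $\mathcal Af_k$ is, in $U$, a non-negative measure carried by the saturated centres. Evaluating (15) at one point and using $\kappa>0$ shows that the total variation of $\mathcal Af_k$ is bounded uniformly in $k$ and $h_0$.

The Hessian of $\kappa$ is bounded and uniformly continuous. By the Arzelà–Ascoli theorem, we get the following fact.

**(H)** Among the functions $\kappa*\sigma$ with $\|\sigma\|_{TV}$ below a given bound, closeness in $\mathcal F_K$ implies closeness of the Hessians, uniformly on $\mathcal K$.

**The plateau is refined at every iteration.** On $U$, the measure $\bar\mu=\mathcal A\bar f$ has a smooth density, which is positive at some $x^\circ$. Take $r_0,\epsilon_0$ from Lemma 10 with $f^\circ=\bar f$. Let $L\ge1$ satisfy $R\eta(h)\le Lh$ for $h\le1$, and put
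$$w_i=(Lh_i/\epsilon_0)^{1/\beta},\qquad\rho_k=r_0-\sum_{i<k}w_i .$$
For small $h_0$ we have $Lh_0\le\epsilon_0$ and, for all $k$,
$$\|f_k-\bar f\|_K\le\epsilon_0,\qquad\rho_k\ge r_0/2,\qquad w_k-w_{k+1}\ge\sqrt d\,h_k .$$
We prove by induction on $k$ that *every dyadic cube of side $h_k$ centred in $B(x^\circ,\rho_k)$ belongs to $\mathcal Q_k$ and is saturated at iteration $k$.*

Let $x_0$ be the centre of such a cube. If $k\ge1$, its parent is centred in $B(x^\circ,\rho_{k-1})$ and burst at iteration $k-1$. So the cube belongs to $\mathcal Q_k$. We check (i)–(iii) of Lemma 10 for $f=f_k$, $h=h_k$ and $t=\eta(h_k)\|f_k\|_K$.

- Conditions (ii) and (iii): Let $x$ be the centre of a saturated cube of side $h_i$, where necessarily $i\le k$. If $i=k$, then $x\in G$ and $f_k(x)=1+t$. If $i<k$, the cube did not burst at iteration $i$. Hence $x\notin B(x^\circ,\rho_i)$ and $|x-x_0|\ge w_i$. Both $f_k(x)-1$ and $h_k$ are then at most $Lh_i\le\epsilon_0|x-x_0|^\beta$.
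- Condition (i): A point $x\in G\cap U$ is the centre of a dyadic cube of side $h_k$. If that cube is in $\mathcal Q_k$, then $f_k(x)\ge1+t$. If not, its parent is centred outside $B(x^\circ,\rho_{k-1})$, so $|x-x_0|\ge w_{k-1}-\sqrt d\,h_k\ge w_k$. Then $t\le Lh_k\le\epsilon_0|x-x_0|^\beta$, and (i) follows from $f_k\ge1$ on $\mathcal K$.

By Lemma 10, the multiplier at $x_0$ is positive, so the cube is saturated. This completes the induction and gives $M_k\ge ch_0^{-d}2^{dk}$.

**The isolated contact is resolved slowly.** By (H), for small $h_0$ all the $f_k$ are strictly convex on a fixed ball $B_\star\subset\mathcal K$ centred at $x_\star$. At each iteration, at most two cubes of a row that are centred in $B_\star$ are therefore saturated.

Fix $k$, and let $h$ be the largest dyadic side with $(k+1)^2h\le h_0$. Take $2k+1$ consecutive cubes of side $h$ in a row, the first of which contains $x_\star$. They lie in $B_\star$, so one of them has not burst before iteration $k$. It is contained in a cube $Q\in\mathcal Q_k$ with $h\le h_Q\le h_0$. We have
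$$|x_Q-x_\star|^2\le C\big((k+1)^2h^2+h_Q^2\big)\le Ch_0h_Q .$$
Since $\|f_k\|_K\ge\kappa(0)^{-1/2}$, (1) and (14) give
$$ch_Q\le g_k(x_Q)\le2g_k(x_\star)+Ch_0h_Q.$$
For small $h_0$ it follows that $g_k(x_\star)\ge ch\ge ch_0(k+1)^{-2}$. By (4), $v_k-\bar v\ge\bar\mu(\{x_\star\})g_k(x_\star)$, which is the claimed bound.

**The best covering.** Uniform grids give $M^*(\epsilon)\le C\epsilon^{-d}$. Conversely, the density of $\bar\mu$ is bounded below on a ball $B'\subset U$. By (4), the solution $z$ given by a covering with error at most $\epsilon$ satisfies $\int_{B'}g_z\le C\epsilon$. Jensen's inequality and Lemma 9 give $M^*(\epsilon)\ge c\epsilon^{-d}$. ∎

#### A.2.5 Proof of Proposition 5

**A reference solution.** Choose an open ball $U\subset\mathcal K$ and an interior point $x_\star\notin\bar U$. Let $\varphi\in C_c^\infty$ be non-negative, vanish on $U$, and equal $|x-x_\star|^2$ near $x_\star$. With $\zeta$ as in Lemma 10, put $f^\circ(x)=\zeta(tx)+t\varphi(x)$.

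As $t\to0$, dominated convergence in the Fourier integral shows that $\mathcal Af^\circ\to1$ uniformly on $\mathcal K$. Fix $t>0$ so small that $\zeta(t\,\cdot)=1$ on $\mathcal K$ and $\mathcal Af^\circ>0$ on $U$. Define
$$\mu^\circ=\mathbf 1_U\,\mathcal Af^\circ\,dx+\delta_{x_\star},\qquad\sigma^\circ=\mathcal Af^\circ-\mu^\circ .$$
The finite signed measure $\sigma^\circ$ is carried by the complement of $U$. The measure $\mu^\circ\ge0$ is carried by $\mathcal K\cap\{f^\circ=1\}$. Hence $f^\circ=\Pi(\kappa*\sigma^\circ)$, where $\Pi$ is the projection of $\mathcal F_K$ onto $\{f:f\ge1\text{ on }\mathcal K\}$.

**Stability.** Consider a problem (2) with no sample point in $U$. Let $\sigma=\sum_\ell a_\ell\delta_{x_\ell}$ be as in (3), so that $\bar f=\Pi(\kappa*\sigma)$. We claim that the hypotheses of Theorem 4 hold if
$$\|\sigma\|_{TV}<\|\sigma^\circ\|_{TV}+1,\qquad\|\kappa*(\sigma-\sigma^\circ)\|_K<\delta,\tag{16}$$
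with $\delta$ small enough.

Since $\Pi$ is 1-Lipschitz, $\|\bar f-f^\circ\|_K\le\delta$. It follows that $|\int\phi\,d(\bar\mu-\mu^\circ)|\le2\delta\|\phi\|_K$ for all $\phi\in\mathcal F_K$. In particular, the mass of $\bar\mu$ is bounded. By (H), $\nabla^2\bar f\succ0$ on a fixed small ball around $x_\star$. Testing with a bump function shows that $\bar\mu$ charges this ball. By strict convexity the ball contains only one contact point, which is the required isolated contact.

For the plateau, take $x^\circ\in U$ and the constants of Lemma 10, and let $\delta\le\epsilon_0/2$. Let $f^h$ solve the tightening given by a uniform grid of side $h$. Then $f^h\to\bar f$ as $h\to0$. For small $h$, by (15), Lemma 10 applies to $f^h$ at every centre in $B(x^\circ,r_0)$. All these centres are thus saturated, and $\mathcal Af^h$ gives each of them mass at least $m_0h^d/2$. In the limit, $\bar f=1$ and $\bar\mu\ge(m_0/2)\,dx$ on $B(x^\circ,r_0)$. This proves the claim.

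**Finite samples.** The map $x\mapsto\kappa(\cdot-x)$ is bounded and uniformly continuous. Riemann sums of $\sigma^\circ$ therefore provide a measure $\sigma=\sum_\ell a_\ell\delta_{x_\ell}$ that satisfies (16), with all $x_\ell\notin U$.

Put $\bar f=\Pi(\kappa*\sigma)$ and $y_\ell=\bar f(x_\ell)+\lambda a_\ell$. Then the optimality condition (3) holds, so $\bar f$ solves (2). By strong convexity, the solution and its coefficients $a_\ell$ depend continuously on $y$. The strict inequalities (16) thus persist on a neighbourhood of $y$. ∎

#### A.2.6 Proof of Proposition 6

**Preliminaries.** When $f(0)=f(1)=0$, we have $\|f\|_K^2=\frac1{10}\int_0^1(f'^2+25f^2)$. Here $h_0=0.02$ and $\eta(h)^2=2-2e^{-5h/2}$. So $2\sqrt h\le\eta(h)\le\sqrt{5h}$ for $h\le h_0$.

Let $\hat f$ equal $1.5$ on $[0.2,0.8]$, vanish at $0$ and $1$, and solve $\hat f''=25\hat f$ elsewhere. Then $\|\hat f\|_K^2=2.25(1.5+\coth1)<9$, and $3\eta(h_0)<1$. Hence (A2) holds, and $1.5\le\|f_k\|_K\le3$.

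As in (15), away from $0$, $0.4$ and $1$, the distribution $25f_k-f_k''$ is a non-negative measure carried by the saturated centres. Let $\phi''=25\phi$ on a subinterval $I$ of $[0,0.4]$ or of $[0.4,1]$. The maximum principle gives two comparisons.

- **(C1)** If $\phi\le f_k$ at the ends of $I$, then $\phi\le f_k$ on $I$.
- **(C2)** If $\phi\ge f_k$ at the ends of $I$ and at the saturated centres in $I$, then $\phi\ge f_k$ on $I$.

**The left side is slow.** Fix $k$, and let $h$ be the largest dyadic side with $\sqrt h\le1/(20(k+1))$. Then $\sqrt h\ge1/(30(k+1))$.

Suppose that an interval of side $h$ centred at $x<0.4$ is saturated at iteration $i$. Then $f_i(x)\le0.5+3\sqrt{5h}<0.9$. Since $0.9\cosh1<1.5$, (C1) gives $f_i\ge f_i(x)\cosh(5(\cdot-x))>f_i(x)$ on $(x,0.4]$. So at most one interval of side $h$ left of the pole bursts per iteration.

One of the first $k+1$ such intervals has therefore not burst before iteration $k$. It lies in some $Q\in\mathcal Q_k$ with $h_Q\ge h$ and centre $0.2+t$, where $t\le(k+1)h+h_Q/2$. Put $o=0.5+\eta(h_Q)\|f_k\|_K$, so that $0.5+3\sqrt{h_Q}\le o\le1.5$. By (C1) on $[0,0.2+t]$ and $5\coth1<7$,
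$$f_k(0.2)\ge\frac{o\sinh1}{\sinh(1+5t)}\ge oe^{-7t}\ge o-11t .$$
Consequently,
$$f_k(0.2)-0.5\ge3\sqrt{h_Q}-5.5h_Q-11(k+1)h\ge\sqrt h .$$
Given the values $0$, $y$, $1.5$ at $0$, $0.2$, $0.4$, the least possible contribution of $[0,0.4]$ to $\|f\|_K^2$ is
$$E(y)=\frac{(2y^2+2.25)\cosh1-3y}{2\sinh1}.$$
This function is convex, and $E'(0.5)>0$ because $2\cosh1>3$. The minimizer for $y=0.5$ is at least $0.5\cosh(5(x-0.2))\ge0.5$ on $[0.2,0.4]$. Gluing it to the restriction of $f_k$ to $[0.4,1]$ gives a feasible function for (6). Hence
$$v_k-\bar v\ge E(f_k(0.2))-E(0.5)\ge\frac{E'(0.5)}{30(k+1)}.$$

**The right side doubles.** Say that an interval of side $h_j$ has level $j$, and put $w_j=\sqrt{\eta(h_{j-1})}\ge h_j$. Choose $j_0\ge1$ with $\sum_{j\ge j_0}w_j\le0.01$. Let $a_{j_0}=0.76$ and $a_{j+1}=a_j+2w_j$, so that $a_j\le0.78$ for all $j\ge j_0$.

Each interval is saturated at most once. So from some iteration $k_{j_0}$ on, no interval of level below $j_0$ is saturated. With $k_j=k_{j_0}+j-j_0$, we prove by induction:

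$(\mathrm P_j)$ *From iteration $k_j$ on, no interval of level below $j$ that meets $[a_j,1]$ is saturated.*

Assume $(\mathrm P_{j_0}),\dots,(\mathrm P_j)$. Let $k=k_j$ and $o=0.5+\eta(h_j)\|f_k\|_K$. For $x^*\in[a_j+w_j,0.8]$, consider
$$\phi(x)=o\cosh(5(x-x^*))\ge o+\tfrac{25}4(x-x^*)^2 .$$
We have $\phi(1)>0$ and $\phi(0.4)\ge0.5\cosh1.8>1.5$. At a saturated centre of level at least $j$, we have $f_k\le o\le\phi$. A saturated centre $x$ of level $i\in[j_0,j)$ satisfies $x<a_{i+1}$ by $(\mathrm P_{i+1})$. Hence $x^*-x\ge w_{i+1}$ and $\phi(x)\ge0.5+3\eta(h_i)\ge f_k(x)$. By (C2), $f_k(x^*)\le\phi(x^*)$, that is,
$$f_k\le o\quad\text{on }[a_j+w_j,0.8].\tag{17}$$

Suppose that an interval $Q$ of level at most $j$ meets $[a_{j+1},1]$ and is saturated after iteration $k$. By $(\mathrm P_j)$, its level is $j$ and its parent burst before iteration $k$. So $Q\in\mathcal Q_k$. Its centre is at least $a_j+w_j$, so by (17) it already bursts at iteration $k$. This contradiction proves $(\mathrm P_{j+1})$.

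By (1) and (17), all intervals of $\mathcal Q_{k_j}$ inside the initial interval $[0.78,0.8]$ have level at least $j$. Hence $M_{k_j}\ge2^j$ for all $j\ge j_0$. ∎

#### A.2.7 Proof of Theorem 7

**Part 1.** For a dyadic side $h$, consider the first iteration at which no saturated cube has side larger than $h$. It exists by Lemma 8(c), and its error is at most $Ch^\alpha$ by Lemma 8(b). Only cubes of side larger than $h$ have burst before it, so the covering has $O(h^{-d})$ cubes. Take $h$ of order $\epsilon^{1/\alpha}$.

**Part 2.** Let $Q$ burst at iteration $k$. It is a largest saturated cube, so $\|z_k-\bar z\|\le C\sqrt{h_Q}$ by Lemma 8(b). Since $\alpha=1$, the function $g_k-\bar g$ is $C\sqrt{h_Q}$-Lipschitz on $\mathcal K$. It is also non-negative on $S$. With $t=\operatorname{dist}(x_Q,S)$, we get
$$ct^2\le\bar g(x_Q)\le g_k(x_Q)+C\sqrt{h_Q}\,t\le Ch_Q+C\sqrt{h_Q}\,t .$$
So $t\le C\sqrt{h_Q}$. By the volume assumption, at most $Ch_j^{-(d+q)/2}$ cubes of side $h_j$ ever burst. Summing over $h_j>h$, with $h$ of order $\epsilon$ as in part 1, proves the claim.

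**Part 3.** Let $z$ be the solution given by a covering of size $M$ with error at most $\epsilon$. By Markov's inequality, the set $\{x\in\operatorname{supp}\mu:g_z(x)\le2\epsilon/\mu(\mathcal K)\}$ carries at least half of the mass of $\mu$. A maximal $2\sqrt\epsilon$-separated subset of it thus has at least $c\epsilon^{-q/2}$ points. By (14), $g_z\le C\epsilon$ on the disjoint balls of radius $\sqrt\epsilon$ around these points. Lemma 9 gives
$$CM\ge\int_{\mathcal K}g_z^{-d}\ge c\,\epsilon^{-q/2}\epsilon^{d/2}\epsilon^{-d}=c\,\epsilon^{-(d+q)/2}.\qquad∎$$

## References

S. N. Antontsev, J. I. Díaz, and S. Shmarev. *Energy Methods for Free Boundary Problems*. Birkhäuser, 2002.

P.-C. Aubin-Frankowski and Z. Szabó. Hard shape-constrained kernel machines. In *NeurIPS*, pages 384–395, 2020.

P.-C. Aubin-Frankowski and Z. Szabó. Handling hard affine SDP shape constraints in RKHSs. *Journal of Machine Learning Research*, 23, 2022. arXiv:2101.01519.

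F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In *NeurIPS*, 2021. arXiv:2102.01977.

F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Communications in Partial Differential Equations*, 9, 1984.

S. Bundfuss and M. Dür. An adaptive linear approximation algorithm for copositive programs. *SIAM Journal on Optimization*, 20, 2009.

K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5, 1994.

A. Flinth, F. de Gournay, and P. Weiss. Grid is good: adaptive refinement algorithms for off-the-grid total variation minimization. Preprint, 2023.

C. A. Floudas and O. Stein. The adaptive convexification algorithm: a feasible point method for semi-infinite programming. *SIAM Journal on Optimization*, 18, 2007.

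P. Hansen, B. Jaumard, and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Mathematics of Operations Research*, 16, 1991.

B. Muzellec, F. Bach, and A. Rudi. Learning PSD-valued functions using kernel sums-of-squares. arXiv:2111.11306, 2022.

A. Oustry and M. Cerulli. Convex semi-infinite programming algorithms with inexact separation oracles. arXiv:2307.14181, 2023.

T. Seidel and K.-H. Küfer. An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence. arXiv:1910.13798, 2019.

E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
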